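\documentclass[aop]{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers,sort&compress]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ehat}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dz}[1]{|#1|_{\Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\endlocaldefs

\begin{document}

\begin{frontmatter}

\title{A cube-root law for sums of bounded independent random vectors
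under sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{A cube-root law under sublinear expectations}

\begin{abstract}
Seyoum recently proved exponential concentration for bounded independent
random vectors under sublinear expectations and asked for a multivariate
Berry--Esseen bound. We study how accurately the first two moments of the
summands determine the distribution of $n^{-1/2}\sum_{i\le n}X_i$. For
independent vectors in the unit ball of $\R^d$, $d\le n$, with arbitrary
mean and covariance uncertainty and no non-degeneracy assumption, we prove:
(i)~an invariance principle with error $C(d/n)^{1/3}$ for $1$-Lipschitz test
functions, where $C$ is universal;
(ii)~the better rate $(d/n)^{1/2}$, up to a logarithmic factor, when the
test function is also convex;
(iii)~the same upper bounds in Peng's central limit theorem, for centred
identically distributed vectors; and
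(iv)~a lower bound matching~(i) for all $13\le d\le n$.
The examples in~(iv) are identically distributed, depend on $n$ and $d$, and
have uncertain means. Thus under mean uncertainty the worst-case exponent is
$1/3$ and not the classical $1/2$, already in dimension~$13$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\Ehat=\sup_{P\in\cP}E_P$ be a regular sublinear expectation, and let
$X_1,\dots,X_n$ be independent $\R^d$-valued random vectors under $\Ehat$
with $|X_i|\le M$. Each $X_i$ has a convex set of means
$\Theta_i=\{E_P[X_i]:P\in\cP\}$. Write $\Theta$ for the Minkowski average of
these sets and $\rho_\Theta$ for the distance to $\Theta$. Li and
Hu~\cite{LiHu} showed that the sample mean $\bar X_n$ lies within
$O(Mn^{-1/2})$ of $\Theta$ in mean square, and Seyoum~\cite{Seyoum} obtained
exponential tails for $\rho_\Theta(\bar X_n)$.

These results identify the scale of the fluctuations. The next question
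concerns their distribution, that is, the quantities
\[
\Ehat[\varphi(T_n)],\qquad T_n=\frac1{\sqrt n}\sum_{i=1}^nX_i .
\]
For centred identically distributed vectors, Peng's central limit
theorem~\cite{Peng2019} gives a $G$-normal limit, and a multivariate rate is
listed as an open problem in \cite[Section~7]{Seyoum}. When the $\Theta_i$
are not singletons, $T_n$ spreads over the growing set $\sqrt n\,\Theta$ and
no limit is available. Lindeberg's form of the question still makes sense:
to what accuracy do the first two moments of the summands determine
$\Ehat[\varphi(T_n)]$?

Say that $\{X_i\}$ under $\Ehat$ and $\{X_i'\}$ under $\Ehat'$ have
\emph{matching moments} if $\Ehat[Q(X_i)]=\Ehat'[Q(X_i')]$ for every $i$ and
every polynomial $Q$ of degree at most two. Define
\begin{equation}\label{eq:Delta}
\mathfrak D(n,d)=\sup\bigl|\Ehat[\varphi(T_n)]-\Ehat'[\varphi(T_n')]\bigr|.
\end{equation}
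The supremum runs over all $1$-Lipschitz $\varphi$ and all pairs of
independent sequences in the Euclidean unit ball of $\R^d$ with matching
moments. For i.i.d.\ vectors under a linear expectation, the corresponding
quantity is $O(\sqrt{d\log(2n)/n})$ by~\cite{EMZ}. We prove that, with
universal constants,
\begin{equation}\label{eq:main}
\mathfrak D(n,d)\asymp\min\bigl\{1,(d/n)^{1/3}\bigr\}
\qquad\text{for all } n\ge1,\ d\ge13 .
\end{equation}

\subsection{Main results}\label{sec:results}

Throughout, $C$ and $c$ denote positive universal constants. In this summary
$d\le n$ and $\ell=\log(en/d)$, and all sequences are independent and bounded
by $M$.

\begin{longlist}[(iv)]
\item[\textup{(i)}]
\textit{Invariance principle} (Theorem~\ref{thm:upper}(a)). For sequences
with matching moments and $1$-Lipschitz $\varphi$,
\[
\bigl|\Ehat[\varphi(T_n)]-\Ehat'[\varphi(T_n')]\bigr|\le CM(d/n)^{1/3}.
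\]

\item[\textup{(ii)}]
\textit{Convex test functions} (Theorem~\ref{thm:upper}(b)). If $\varphi$ is
also convex, the bound improves to $CM(d/n)^{1/2}\ell^{5/4}$, which is optimal
up to the logarithm. In particular, two moments determine
$\Ehat[\rho_\Theta(\bar X_n)]$ to within $CM\sqrt d\,\ell^{5/4}/n$.

\item[\textup{(iii)}]
\textit{Peng's theorem in high dimension} (Corollary~\ref{cor:peng}). For
centred identically distributed vectors, both upper bounds hold with $T_n'$
replaced by the $G$-normal limit.

\item[\textup{(iv)}]
\textit{Optimality} (Theorem~\ref{thm:lower}). For $d\ge13$, the bound in~(i)
is attained up to a constant by identically distributed vectors. Their
distributions depend on $n$ and $d$ and have uncertain means. We do not claim
that the exponent $1/3$ is optimal in the centred setting of~(iii).
\end{longlist}

\subsection{Related work}\label{sec:related}

Rates in Peng's theorem were first obtained by Stein's
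method~\cite{Song2020,FPSS}. For Lipschitz test functions and possibly
degenerate variances, Krylov~\cite{Krylov} proved the rate $n^{-1/6}$ under a
third moment condition. He obtained $n^{-1/4}$ when fourth moments are bounded
and third moments vanish. Huang and Liang~\cite{HuangLiang} proved $n^{-1/6}$
in any fixed dimension, allowing means of order $n^{-1/2}$.
Song~\cite{Song2026} recently reached $(1+\log n)/\sqrt n$ by an argument
specific to dimension one. These papers allow unbounded summands, but they do
not cover unrestricted mean sets or identify the dependence on $d$. For a
linear expectation and bounded i.i.d.\ vectors, that dependence is due to
Zhai~\cite{Zhai} and to Eldan, Mikulincer and Zhai~\cite{EMZ}.

The proofs in \cite{Krylov,HuangLiang} mollify the value function and bound
its derivatives everywhere. We estimate its Hessian only along the optimally
controlled path. This idea is related to Peng's second-order adjoint
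process~\cite{Peng1990} and to Evans's adjoint method~\cite{Evans}. The lower
bound borrows two further ideas: the tangent-line form of proper scoring
rules~\cite{Savage}, and the submartingale property of small powers of
conformal martingales~\cite{GetoorSharpe}. We know of no earlier version
of~\eqref{eq:main}.

\section{Preliminaries}\label{sec:prelim}

A regular sublinear expectation is represented by a convex set $\cP$ of
probability measures~\cite{DHP}. All our summands are bounded, so we may use
unbounded Lipschitz test functions and polynomials.

\begin{definition}[Independence \cite{Peng2019}]\label{def:indep}
The vectors $X_1,\dots,X_n$ are \emph{independent} if, for each $k<n$ and each
bounded Lipschitz $\psi$, one has
$\Ehat[\psi(X_1,\dots,X_{k+1})]=\Ehat[\bar\psi(X_1,\dots,X_k)]$, where
$\bar\psi(x)=\Ehat[\psi(x,X_{k+1})]$.
\end{definition}

Let $\cM_k$ be the weak closure of $\{P\circ X_k^{-1}:P\in\cP\}$, and put
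$h=n^{-1/2}$. Independence gives $\Ehat[\varphi(T_n)]=v_0(0)$, where
\begin{equation}\label{eq:DP}
v_n=\varphi,\qquad
v_{k-1}(x)=\sup_{\mu\in\cM_k}\int v_k(x+hy)\,\mu(dy).
\end{equation}
Conversely, any families of laws on a closed ball define, by iterated suprema,
a regular sublinear expectation on the $n$-fold product of the ball. Its
coordinates are independent and satisfy~\eqref{eq:DP}. By dynamic programming,
$v_0(0)$ is the value of a control problem in which the law of each step is
chosen from the given family after the past has been observed.

The set $\{(\int y\,d\mu,\int yy^Td\mu):\mu\in\cM_k\}$ is convex and compact,
so its support function determines it. Matching moments therefore means that
each law in $\cM_k$ has a partner in $\cM_k'$ with the same mean and
covariance, and vice versa.

We use two classical inequalities for a square-integrable real martingale $f$
with $f_0=0$:
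\begin{equation}\label{eq:burk}
E\Bigl(\sum_{k\le n}(\Delta f_k)^2\Bigr)^{1/4}\le C(E|f_n|)^{1/2},
\qquad
E|f_n|^{1/2}\le CE\langle f\rangle_n^{1/4}.
\end{equation}
Here $\langle f\rangle$ is the predictable quadratic variation. The first
follows by integrating Burkholder's estimate
$P(\sum(\Delta f_k)^2>\lambda^2)\le CE|f_n|/\lambda$ \cite{Burkholder}. The
second is due to Burkholder and Gundy~\cite{BG}. Both extend coordinatewise to
$\R^2$ and $\R^4$.

\section{Supermartingale reduction}\label{sec:reduction}

We first introduce two ways to measure the change of a symmetric matrix. Fix
$\Lambda>0$ and let $\chi(t)=\max\{-\Lambda,\min\{t,\Lambda\}\}$. For
$\omega_1(s)=(1+s^2)^{-1}$ and $\omega_2(s)=1$, set
\[
f_i(t)=\int_{-\Lambda}^{\Lambda}(s-t)^+\omega_i(s)\,ds,\qquad
B_i(H,G)=\tr\bigl[f_i(H)-f_i(G)-f_i'(G)(H-G)\bigr].
\]
Each $f_i$ is nonnegative, convex and nonincreasing.

\begin{lemma}[Trace potentials]\label{lem:matrix}
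The function $B_i=B_i(H,G)$ is nonnegative and convex in $H$. For $|w|\le7$,
\begin{align}
|w^T(H-\chi(G))w|
&\le C\sqrt{B_1}\,\bigl(1+|\chi(G)w|+\sqrt{B_2}\bigr)+|Hw|^2/\Lambda,
\label{eq:matA}\\
|\chi(G)w|^2&\le2|Hw|^2+CB_2.\label{eq:matB}
\end{align}
\end{lemma}

\begin{proof}
Let $(\lambda_j,e_j)$ and $(\gamma_l,g_l)$ be orthonormal eigensystems of $H$
and $G$. As in the proof of Klein's inequality~\cite{Carlen},
\[
B_i=\sum_{j,l}\bigl[f_i(\lambda_j)-f_i(\gamma_l)
-f_i'(\gamma_l)(\lambda_j-\gamma_l)\bigr]\ip{e_j}{g_l}^2\ge0.
\]
Hence $\tr f_i$ has a supporting hyperplane at every point, and is convex.

Put $a_j=\chi(\lambda_j)$ and $b_l=\chi(\gamma_l)$. The bracket above is the
integral of $|\lambda_j-s|\,\omega_i(s)$ over the interval between $a_j$ and
$b_l$, and on that interval $|\lambda_j-s|\ge|a_j-s|$. Therefore
\[
\sum_{j,l}\frac{(a_j-b_l)^2\ip{e_j}{g_l}^2}{1+a_j^2+b_l^2}\le2B_1,
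\qquad
\|\chi(H)-\chi(G)\|_{\mathrm{HS}}^2\le2B_2 .
\]
The second inequality and $|\chi(H)w|\le|Hw|$ give~\eqref{eq:matB}. By the
first inequality and Cauchy--Schwarz,
\begin{align*}
|w^T(\chi(H)-\chi(G))w|
&=\Bigl|\sum_{j,l}(a_j-b_l)\ip{w}{e_j}\ip{e_j}{g_l}\ip{g_l}{w}\Bigr|\\
&\le\sqrt{2B_1}\,|w|\bigl(|w|^2+|\chi(H)w|^2+|\chi(G)w|^2\bigr)^{1/2}.
\end{align*}
Now \eqref{eq:matA} follows from $|\chi(H)w|\le|\chi(G)w|+7\sqrt{2B_2}$ and
$|t-\chi(t)|\le t^2/\Lambda$.
\end{proof}

Taylor's formula involves the Hessian along segments, which the original laws
need not charge. We therefore pass through a third law that does. Below,
$\mathsf u$ is uniform on $[0,1]$ and independent of all other variables. For a
law $\mu$, let $\operatorname{ch}\mu$ be the law of
$\mathsf uW+(1-\mathsf u)\tilde W$, where $W$ and $\tilde W$ are independent
with law $\mu$.

\begin{lemma}[Intermediate law]\label{lem:law}
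Let $\mu,\mu'$ be centred laws on $\{|w|\le2\}$ with the same covariance
$\Sigma$. There is a centred law $\nu$ on $\{|w|\le7\}$ with covariance
$\Sigma$ such that:
\begin{longlist}[(b)]
\item[\textup{(a)}] each of
$\delta_0,\mu,\mu',\operatorname{ch}\mu,\operatorname{ch}\mu'$ is at most
$10\nu$;
\item[\textup{(b)}] if $W$ has law $\nu$, then the law of $\mathsf uW$ is at
most $6\nu$.
\end{longlist}
\end{lemma}

\begin{proof}
Draw $W_0$ from the average of the five laws in~(a). Its covariance is
$\frac23\Sigma$. Let $r_0=\sqrt{10}$. Independently of $W_0$, let $R$ equal $1$
with probability $\frac12$, and otherwise have density
$g(s)=\frac12(r_0s)^{-1/2}$ on $(0,r_0)$. Then $ER^2=\frac32$, so the law $\nu$
of $RW_0$ has covariance $\Sigma$ and satisfies~(a). The density of
$\mathsf uR$ is
\[
\tfrac12\mathbf 1_{(0,1)}(s)+\tfrac12\int_s^{r_0}g(t)\,\frac{dt}t\le3g(s),
\]
which gives~(b).
\end{proof}

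We now define an interpolation. Suppose that for each $k\le n$ we are given a
finite set $\mathcal A_k$. For each $a\in\mathcal A_k$ we are given a vector
$m_a$ and laws $\mu_a,\mu_a'$ as in Lemma~\ref{lem:law}. Let $\nu_a$ be their
intermediate law, and put
$\mu_a^\varepsilon=(1-\varepsilon)\mu_a+\varepsilon\nu_a$ for
$0\le\varepsilon\le1$. For $\beta>0$ and a smooth $1$-Lipschitz $\varphi$, set
$u_n=\varphi$ and
\begin{equation}\label{eq:soft}
u_{k-1}=\frac1\beta\log\sum_{a\in\mathcal A_k}e^{\beta u_{k,a}},\qquad
u_{k,a}(x)=\int u_k(x+hm_a+hw)\,\mu_a^\varepsilon(dw).
\end{equation}
Write $V(\varepsilon)=u_0(0)$.

Define a Markov chain with $S_0=0$ as follows. Given $S_{k-1}$, choose $a_k=a$
with probability proportional to $\exp(\beta u_{k,a}(S_{k-1}))$. Then put
$\bar S_k=S_{k-1}+hm_{a_k}$ and $S_k=\bar S_k+hW_k$, where $W_k$ has law
$\mu_{a_k}^\varepsilon$.

\begin{lemma}[Supermartingale reduction]\label{lem:reduction}
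Let $P_k=\nabla u_k(S_k)$ and $H_k=\nabla^2u_k(S_k)$. Then:
\begin{longlist}[(c)]
\item[\textup{(a)}]
$\frac{dV}{d\varepsilon}
=\sum_kE\int u_k(\bar S_k+hw)\,(\nu_{a_k}-\mu_{a_k})(dw)$.
\item[\textup{(b)}] $\sum_kE|P_k-P_{k-1}|^2\le1$.
\item[\textup{(c)}] If $\nabla^2\varphi\succeq-\kappa I$, then
$\sum_kEB_i(H_k,H_{k-1})\le d\,f_i(-\kappa)$ for $i=1,2$.
\end{longlist}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:soft} in $\varepsilon$ and iterating gives~(a).
Differentiating in $x$ shows that $(P_k)$ is a martingale. Since $|P_n|\le1$,
this gives~(b).

A second differentiation in $x$ gives
\[
H_{k-1}=E[H_k\mid S_{k-1}]
+\beta\operatorname{Cov}\bigl(\nabla u_{k,a_k}(S_{k-1})\mid S_{k-1}\bigr).
\]
So $E[H_k\mid S_{k-1}]-H_{k-1}$ is negative semidefinite. The same is true of
$f_i'(H_{k-1})$, and the product of these two matrices has nonnegative trace.
Hence
\[
EB_i(H_k,H_{k-1})\le E\tr f_i(H_k)-E\tr f_i(H_{k-1}).
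\]
Sum over $k$, and use $f_i\ge0$ and $H_n\succeq-\kappa I$.
\end{proof}

\section{Invariance via interpolation}\label{sec:upper}

For $\kappa\ge0$, call $\varphi$ \emph{$\kappa$-semiconvex} if
$\varphi+\frac\kappa2|\cdot|^2$ is convex.

\begin{theorem}[Invariance principle]\label{thm:upper}
Let $\{X_i\}_{i=1}^n$ and $\{X_i'\}_{i=1}^n$ be independent sequences in $\R^d$
under $\Ehat$ and $\Ehat'$, respectively. Suppose that they have matching
moments and that $|X_i|,|X_i'|\le M$. Let $\varphi$ be $1$-Lipschitz, and put
$\alpha=d/n$ and
$\mathcal E=|\Ehat[\varphi(T_n)]-\Ehat'[\varphi(T_n')]|$.
\begin{longlist}[(b)]
\item[\textup{(a)}] We have $\mathcal E\le CM\min\{1,\alpha^{1/3}\}$.
\item[\textup{(b)}] If $d\le n$ and $\varphi$ is $\kappa$-semiconvex, then
\[
\mathcal E\le CM\sqrt\alpha\,\bigl(D^{1/2}+\ell D^{1/4}\bigr),
\qquad \ell=\log(e/\alpha),\quad D=\ell+\kappa M .
\]
\end{longlist}
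\end{theorem}

\begin{proof}
By scaling and mollification, we may assume that $M=1$ and that $\varphi$ is
smooth. For each $k$, choose finitely many pairs of partners in
$\cM_k\times\cM_k'$ whose components form $\eta$-nets of $\cM_k$ and $\cM_k'$
in the Wasserstein distance $W_1$. Let $m_a$ be the common mean of the pair
$a$, and let $\mu_a,\mu_a'$ be its centred laws. Since \eqref{eq:DP} preserves
the Lipschitz constant,
\[
|V(0)-\Ehat[\varphi(T_n)]|\le nh\eta+\beta^{-1}\sum_k\log|\mathcal A_k| .
\]
The same construction applies to the primed laws and has the same value at
$\varepsilon=1$. It therefore suffices to bound $|V(1)-V(0)|$, uniformly in
$\beta$ and in the nets.

\emph{Step 1: bounds along segments.} Fix $\varepsilon\in(0,1)$. For a function
$g(w)$, which may also depend on $k$, $S_{k-1}$ and $a_k$, write
\[
[g]_\nu=\sum_kE\int g\,d\nu_{a_k},\qquad [g]_\mu=\sum_kE\int g\,d\mu_{a_k}.
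\]
Let $g_0(w)=|\nabla u_k(\bar S_k+hw)-P_{k-1}|^2$, and for $i=1,2$ let
$g_i(w)=B_i(\nabla^2u_k(\bar S_k+hw),H_{k-1})$. We have
$\mu_a^\varepsilon\ge\varepsilon\nu_a$ and $\mu_a^\varepsilon\ge\mu_a/10$. So
Lemma~\ref{lem:reduction} gives
\begin{equation}\label{eq:budget}
[g_0]_\mu\le10,\qquad[g_0]_\nu\le1/\varepsilon,\qquad
[g_i]_\nu\le d\,f_i(-\kappa)/\varepsilon\quad(i=1,2).
\end{equation}
Only the last bound uses semiconvexity.

The remainder in the first-order Taylor expansion of $u_k(\bar S_k+hw)$ at
$w=0$ is $\frac1{2n}w^TH^ww$, where
\[
H^w=2\int_0^1(1-s)\nabla^2u_k(\bar S_k+shw)\,ds .
\]
Integration by parts gives
$hH^ww=2\int_0^1(\nabla u_k(\bar S_k+shw)-\nabla u_k(\bar S_k))\,ds$. By
Lemma~\ref{lem:law} and the convexity of $B_i$,
\begin{equation}\label{eq:segments}
\bigl[|H^ww|^2\bigr]_\nu\le Cn/\varepsilon,\qquad
\bigl[B_i(H^w,H_{k-1})\bigr]_\nu\le12\,[g_i]_\nu .
\end{equation}

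The measure $\nu_a-\mu_a$ annihilates quadratic polynomials, and
$\mu_a\le10\nu_a$. Thus Lemma~\ref{lem:reduction}(a) yields, for any matrices
$G_k$ depending only on $S_{k-1}$,
\begin{equation}\label{eq:deriv}
\Bigl|\frac{dV}{d\varepsilon}\Bigr|\le\frac Cn\bigl[|w^T(H^w-G_k)w|\bigr]_\nu .
\end{equation}
Take $G_k=0$, and use \eqref{eq:segments} and Cauchy--Schwarz. This gives
\begin{equation}\label{eq:crude}
|dV/d\varepsilon|\le C\varepsilon^{-1/2}.
\end{equation}
Hence $\mathcal E\le C$ in every dimension. From now on let $d\le n$.

\emph{Step 2: a better choice of $G_k$.} Take $G_k=\chi(H_{k-1})$. Since
$\mu_a$ and $\nu_a$ are centred and have the same covariance,
\[
\int|G_kw|^2\nu_a(dw)
=\frac12\iint|G_k(w-\tilde w)|^2\mu_a(dw)\,\mu_a(d\tilde w).
\]
Apply \eqref{eq:matB} with $H$ equal to the average of $\nabla^2u_k$ over the
segment from $\bar S_k+h\tilde w$ to $\bar S_k+hw$. Then $hH(w-\tilde w)$ is the
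difference of the gradients at the two endpoints. Convexity of $B_2$ and
$\operatorname{ch}\mu_a\le10\nu_a$ give
\[
\bigl[|G_kw|^2\bigr]_\nu\le Cn[g_0]_\mu+C[g_2]_\nu\le C(n+[g_2]_\nu).
\]
Insert \eqref{eq:matA} into \eqref{eq:deriv}. By Cauchy--Schwarz and
\eqref{eq:segments},
\begin{equation}\label{eq:fine}
\Bigl|\frac{dV}{d\varepsilon}\Bigr|
\le\frac Cn[g_1]_\nu^{1/2}\bigl(n+[g_2]_\nu\bigr)^{1/2}
+\frac C{\varepsilon\Lambda}.
\end{equation}

\emph{Step 3: integration.} Suppose that $\kappa\le\alpha^{-1/3}$, and choose
$\Lambda=\alpha^{-1/2}D^{-1/4}$. Then $1\le D\le C\alpha^{-1/3}$, so
$\kappa\le C\Lambda$. Consequently
\[
f_1(-\kappa)\le\tfrac12\log(1+\Lambda^2)+\pi\kappa\le CD,\qquad
f_2(-\kappa)\le\tfrac12(\Lambda+\kappa)^2\le C\Lambda^2 .
\]
By \eqref{eq:budget} and \eqref{eq:fine},
\[
\Bigl|\frac{dV}{d\varepsilon}\Bigr|
\le C\sqrt{\frac{\alpha D}\varepsilon}
+\frac{C\sqrt\alpha\,D^{1/4}}\varepsilon .
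\]
Integrate this over $[\alpha,1]$, and integrate \eqref{eq:crude} over
$[0,\alpha]$. This proves~(b) for $\kappa\le\alpha^{-1/3}$.

\emph{Step 4: Lipschitz functions.} The function
$\varphi_\kappa(x)=\sup_y\{\varphi(y)-\frac\kappa2|x-y|^2\}$ is $1$-Lipschitz
and $\kappa$-semiconvex, and $0\le\varphi_\kappa-\varphi\le1/(2\kappa)$. Step~3
with $\kappa=\alpha^{-1/3}$ gives
\[
\mathcal E\le\alpha^{1/3}
+C\sqrt\alpha\,(\alpha^{-1/6}+\ell\alpha^{-1/12})\le C\alpha^{1/3}.
\]
This proves~(a). It also proves~(b) for $\kappa>\alpha^{-1/3}$, since then
$\alpha^{1/3}\le\sqrt{\alpha D}$.
\end{proof}

\begin{corollary}[Distance to the mean set]\label{cor:distance}
For sequences as in Theorem~\ref{thm:upper}, with $d\le n$,
\[
\bigl|\Ehat[\rho_\Theta(\bar X_n)]-\Ehat'[\rho_\Theta(\bar X_n')]\bigr|
\le CM\sqrt d\,\ell^{5/4}/n .
\]
\end{corollary}

\begin{proof}
Apply part~(b) with $\kappa=0$ to the distance from the convex set
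$\sqrt n\,\Theta$.
\end{proof}

\begin{corollary}[Peng's theorem in high dimension]\label{cor:peng}
Let $X_1,X_2,\dots$ be independent and identically distributed in $\R^d$, with
$|X_1|\le M$ and $\Theta_1=\{0\}$. Let $\xi$ be $G$-normal for
$G(A)=\frac12\Ehat[\ip{AX_1}{X_1}]$. Then both parts of
Theorem~\ref{thm:upper} hold for
$\mathcal E=|\Ehat[\varphi(T_n)]-\Ehat[\varphi(\xi)]|$.
\end{corollary}

\begin{proof}
The case $d>n$ follows from $\Ehat|T_n|\le M$ and $\Ehat|\xi|\le M$, so let
$d\le n$. The vectors $X_k'=(X_{2k-1}+X_{2k})/\sqrt2$ are independent and
bounded by $\sqrt2M$. For $Q(x)=\ip bx+\ip{Ax}x$, independence and
$\Theta_1=\{0\}$ give $\Ehat[Q(X_k')]=2G(A)=\Ehat[Q(X_k)]$. So
Theorem~\ref{thm:upper} compares $T_n$ with $T_{2n}$.

Replacing $n$ by $2^jn$ divides $\alpha$ by $2^j$, and multiplies $\ell$ and
$D$ by at most $1+j$. The errors therefore sum over $j\ge0$ to a constant
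multiple of the stated bounds. Finally,
$\Ehat[\varphi(T_{2^jn})]\to\Ehat[\varphi(\xi)]$ by Peng's
theorem~\cite{Peng2019}.
\end{proof}

\begin{remark}[Sharpness for convex functions]\label{rem:convex}
Let $\zeta$ equal $2$ with probability $\frac15$ and $-\frac12$ otherwise, so
that
\[
E\zeta=0,\qquad E\zeta^2=1,\qquad E\zeta^3=\tfrac32,\qquad E|\zeta|=\tfrac45.
\]
For $k\le d$, let $X_k$ and $X_k'$ be the $k$th basis vector multiplied by a
copy of $\zeta/2$ and by a symmetric $\pm\frac12$, respectively. Let the other
summands vanish. For $\varphi(x)=d^{-1/2}\sum_j|x_j|$ we get
$\mathcal E=\frac1{10}\sqrt{d/n}$.
\end{remark}

\section{Optimality of the cube-root rate (up to constants)}\label{sec:lower}

We construct two control problems in $\R^{13}$ that differ only in one noise
variable, which is skewed in the first problem and symmetric in the second.

The motivation is as follows. Skewness lets the controller earn a drift from
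the third derivative of a periodic function. The available laws cannot depend
on the state, so the controller has to \emph{report} the state. A martingale
records false reports, and a tangent-line payoff makes their benefit quadratic.
The controller could still gamble on the payoff and lie only after a rare large
loss. A planar walk is added to detect this.

Fix a smooth $1$-periodic function $U\not\equiv0$ that vanishes where
$\dz x\le\frac14$. Here $\dz x$ is the distance from $x$ to $\Z$. Put
$C_U=4+\sup|U''|^2$ and $R=(32C_U)^{1/2}$. For a large integer $K$, let
\[
r=K^{-1},\qquad\vartheta=K^{-3/4}.
\]
The state starts at $0$ and has thirteen real coordinates:
\[
x,q,\omega,p,z\in\R,\qquad u,y^*\in\R^2,\qquad y\in\R^4 .
\]
Write $w=(x,q,u)\in\R^4$, $Z=(w,\omega)\in\R^5$ and $v=p-q$.

A \emph{control} consists of reports $\hat w=(\hat x,\hat q,\hat u)$ and
$\hat\omega$ with $|(\hat w,\hat\omega)|\le2R\sqrt K$, a sign $s$, numbers
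$\sigma$ and $\theta$, and a $2\times2$ matrix $B$. It must be of one of two
types.
\begin{longlist}[II.]
\item[I.] $\dz{\hat x}\ge\frac1{10}$, \ $\hat u\in\Z^2$, \ $\sigma=1$, \
$|\theta|\le\vartheta$, \ $B=0$.
\item[II.] $\dz{\hat x}\le\frac14$, \ $\sigma\in\{0,1\}$, \ $\theta=0$, \
$\frac9{10}I\preceq BB^T\preceq I$.
\end{longlist}
The resulting step is
\begin{equation}\label{eq:step}
\begin{gathered}
\Delta x=r\sigma\xi,\qquad\Delta q=U''(\hat x)\Delta x,\qquad
\Delta u=rB\eta,\qquad\Delta\omega=r\epsilon,\\
\Delta p=r^2\bigl(\theta-\tfrac12U'''(\hat x)\bigr),\qquad
\Delta y=\hat w\Delta\omega+\hat\omega\Delta w,\qquad
\Delta y^*=\hat u\Delta v,\\
\Delta z=\hat q\Delta x+\hat x\Delta p+\tfrac12r^2U''(\hat x).
\end{gathered}
\end{equation}
The variables $\xi,\eta,\epsilon$ are independent of each other and of the
past. The vector $\eta$ is uniform on the circle of radius $\sqrt2$, and
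$\epsilon$ is a symmetric sign. In the \emph{skewed model} $\xi=s\zeta$, with
$\zeta$ as in Remark~\ref{rem:convex}. In the \emph{symmetric model} $\xi$ is a
symmetric sign. The controller may also take the zero step. Controls are
predictable, with respect to an arbitrary filtration.

The step is affine in $(\xi,\eta,\epsilon)$, so the two models have matching
moments. We use the Euclidean norm
\[
\|\cdot\|^2=K(|Z|^2+p^2)+|y|^2+|y^*|^2+z^2 ,
\]
in which every step has length at most $C_0K^{-1/2}$.

Let $\psi(u)=(2\pi)^{-1}(\sin2\pi u_1,\sin2\pi u_2)$, and define four functions
of the state:
\begin{align*}
e&=v+U'(x), & \Gamma&=px+U(x)-z,\\
Y&=\omega w-y, & Y^*&=vu+U'(x)\psi(u)-y^* .
\end{align*}
All four vanish at the origin. For a constant $\gamma>0$ fixed in
Lemma~\ref{lem:skew}, the \emph{target} is
\[
\cT=\bigl\{|(Z,p)|\le2R\sqrt K,\ Y=0,\ Y^*=0\bigr\}
\cap\bigl(\{\Gamma\ge\gamma\}\cup\{|Z|\ge R\sqrt K\}\bigr).
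\]
Let $\Phi$ be the $\|\cdot\|$-distance to $\cT$.

In each step, state variables are evaluated before the step, and
$\delta=|w-\hat w|$ is the error in the report. Summing over the nonzero steps
up to time $k$, put
\begin{gather*}
A_k=\sum r^2(\delta^2+\vartheta^2),\qquad I_k=\sum r^2\sigma e^2,\\
Q_k=\sum_{\text{type II}}r^2v^2,\qquad N_k=\sum v\,\Delta u .
\end{gather*}
The processes $A,I,Q$ are predictable, and $N$ and $Z$ are martingales. So is
$Y$, because
\begin{equation}\label{eq:Y}
\Delta Y=(\omega-\hat\omega)\Delta w+(w+\Delta w-\hat w)\Delta\omega .
\end{equation}
We write $E_*$ and $\operatorname{Var}_*$ for conditional moments given the
past.

\begin{lemma}[One-step estimates]\label{lem:onestep}
The following hold in both models. If $\sigma=0$, then
$\Delta e=\Delta\Gamma=0$. If $\sigma=1$, then
\begin{align}
E_*\Delta e&=r^2\theta+O(r^2(\delta+r)),&
|\Delta e|&\le Cr(\delta+r),\label{eq:e}\\
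E_*\Delta\Gamma&=\tfrac16r^3U'''(x)E_*\xi^3+O(\Delta A),&
\operatorname{Var}_*\Delta\Gamma&\le C(\Delta I+\Delta A).\label{eq:Gamma}
\end{align}
In every step, the process $L=Y^*-N$ satisfies
\begin{equation}\label{eq:L}
|E_*\Delta L|+E_*|\Delta L|^2\le C\Delta A .
\end{equation}
\end{lemma}

\begin{proof}
In a step of type~II, all derivatives of $U$ vanish at $\hat x$, so
$\Delta p=\Delta q=0$. This gives the first assertion. For $\sigma=1$, Taylor's
formula yields
\begin{align*}
\Delta e&=(U''(x)-U''(\hat x))r\xi
+\tfrac12r^2\bigl(U'''(x)\xi^2-U'''(\hat x)\bigr)+r^2\theta+O(r^3),\\
\Delta\Gamma&=(e+q-\hat q+\Delta p)r\xi+\tfrac12r^2U''(x)(\xi^2-1)
+\tfrac16r^3U'''(x)\xi^3+O(r^4)\\
&\quad+\tfrac12r^2\bigl(U''(x)-U''(\hat x)-U'''(\hat x)(x-\hat x)\bigr)
+r^2\theta(x-\hat x).
\end{align*}
The last line is predictable and is $O(\Delta A)$. Since $r\le\vartheta$, we
obtain \eqref{eq:e} and~\eqref{eq:Gamma}.

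In a step of type~I, $u$ does not move, and
\[
\Delta L=(u-\hat u-\psi(u))\Delta v+\psi(u)\Delta e .
\]
Because $\hat u\in\Z^2$, we have $|u-\hat u-\psi(u)|\le C\min\{\delta,\delta^2\}$
and $|\psi(u)|\le\min\{\delta,1\}$. Also $|E_*\Delta v|\le Cr^2$ and
$|\Delta v|\le Cr$. Together with \eqref{eq:e}, this gives~\eqref{eq:L}.

In a step of type~II, $\Delta L$ is the increment of $U'(x)\psi(u)$. Since $U$
is flat at $\hat x$, the first and second derivatives of this function are
$O(\min\{1,\delta^2+r^2\})$ along the step. The increment of $(x,u)$ is centred
and $O(r)$, so \eqref{eq:L} holds again.
\end{proof}

\begin{lemma}[Skewed noise reaches the target]\label{lem:skew}
For a suitable constant $\gamma>0$, the skewed model has a strategy with $K^3$
steps whose final state satisfies $E\Phi\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Choose $s$ so that $sU'''(x)\ge0$. Report truthfully, except that in steps of
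type~I, $\hat u$ is the lattice point nearest to $u$. Repeat the following
cycle, in which $C_1$ is a large constant.
\begin{longlist}[(3)]
\item[(1)] Take steps of type~II with $\sigma=1$ and $B=I$ until
$\dz x\ge\frac15$.
\item[(2)] Take steps of type~II with $\sigma=0$ until $u$ is within $C_1r$ of
$\Z^2$. Here $BB^T$ has eigenvalue $1$ in the direction of a nearest lattice
point $b$, and eigenvalue $\frac9{10}$ in the orthogonal direction.
\item[(3)] Take steps of type~I with $\theta=-\vartheta\sgn e$ until
$\dz x<\frac1{10}$.
\end{longlist}
Halt permanently once $|Z|\ge R\sqrt K$ or $|e|>r$. For large $K$ these controls
are allowed, and $\delta\le C_1r$ throughout.

\emph{The gain.} First consider the cycles of $(x,u)$ without halting. In
stage~(2), Taylor's formula gives
\[
E_*\Delta|u-b|^{1/20}
=\tfrac1{40}r^2|u-b|^{1/20-2}
\Bigl(\tfrac{19}{10}-\tfrac{39}{20}+O\bigl(r/|u-b|\bigr)\Bigr)\le-cr^2
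\]
when $C_1$ is large. So the bounded function
$\operatorname{dist}(u,\Z^2)^{1/20}$ has drift at most $-cr^2$. Stages (1)
and~(3) are exits of a martingale with step variance $r^2$ from bounded
intervals. Thus, at every moment, the expected remaining length of the current
cycle is at most $CK^2$. It follows that the length of a cycle has conditional
second moment at most $CK^4$.

Let $F''=|U'''|$. Modulo $1$, stage~(3) starts within $2r$ of $\frac15$ or
$\frac45$, and ends on leaving $[\frac1{10},\frac9{10}]$. On this interval $F$
is convex and not affine. So the expected increase of $F(x)$ during the stage is
at least $c$ for large $K$. Since $F''$ is Lipschitz, that increase equals
$\frac12r^2E\sum|U'''(x)|+O(r)$. Hence each cycle contributes to
\[
\mathcal G=\tfrac14r^3\sum_{\text{type I}}|U'''(x)|
\]
an amount with conditional mean at least $cr$ and conditional second moment at
most $Cr^2$. Apply Chebyshev's inequality to the martingale parts of the lengths
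and of the contributions. For suitable $c_1,\gamma>0$, with probability
$1-O(1/K)$, the first $\lfloor c_1K\rfloor$ cycles end within $K^3$ steps and
give $\mathcal G\ge\gamma$.

\emph{The errors.} Under this strategy $e$ changes only in steps of type~I. By
\eqref{eq:e}, its increments are $O(r^2)$, and when $e\ne0$ it has drift at
least $\vartheta r^2/2$ towards $0$. If $|e|$ ever exceeds $r$, then over some
run of $j$ successive steps of type~I its martingale part moves by at least
$(r+j\vartheta r^2)/2$. By Azuma's inequality and a union bound over runs, this
has probability at most $2K^6\exp(-c\vartheta/r)$, which tends to $0$.

In all cases $|e|\le2r$, and $v=e$ in steps of type~II. So $A+I+Q\le CK^{-1/2}$
throughout. By \eqref{eq:Y}, \eqref{eq:Gamma} and~\eqref{eq:L}, the final state
satisfies
\[
E|Y|+E|Y^*|+E|\Gamma-\mathcal G|\to0 ,
\]
where $\mathcal G$ is now summed over the steps actually taken. Also
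$|p|\le|q|+C$, so $|(Z,p)|\le2R\sqrt K$. Moving only $y,y^*,z$ shows that
\[
\Phi\le|Y|+|Y^*|+(\gamma-\Gamma)^+\mathbf 1_{\{|Z|<R\sqrt K\}} .
\]
Finally, $\mathcal G\ge0$, and we have shown that
$P(\mathcal G<\gamma,\ |Z|<R\sqrt K)\to0$.
\end{proof}

\begin{lemma}[Symmetric noise misses the target]\label{lem:sym}
There is $c_0>0$ such that, for all large $K$, every strategy in the symmetric
model with at most $4K^3$ steps has a final state with $E\Phi\ge c_0$.
\end{lemma}

\begin{proof}
Otherwise there are $K\to\infty$ and strategies with $n\le4K^3$ steps for which
$E\Phi\to0$. All limits below are along this sequence. We use repeatedly that
$E_*|\Delta Z|^2\le C_Ur^2$ and $nr^2\le4K$.

\emph{Step 1: the reports are nearly true.} Comparison with a nearest point of
$\cT$ gives
\[
|Y_n|\le C\Phi+2|Z_n|^2\mathbf 1_{\{|Z_n|>4R\sqrt K\}},\qquad
|Y_n^*|\le C(\Phi+\Phi^2).
\]
Let $\tau_0$ be the first time that $|Z|>4R\sqrt K$. The process
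$\sqrt K(|Z_k|-2R\sqrt K)^+$ is a submartingale, and its final value is at most
$\Phi$. Hence $KP(\tau_0\le n)\le CE\Phi$. Moreover,
$E[|Z_n|^2;\tau_0\le n]\le CKP(\tau_0\le n)$. Therefore $E|Y_n|\to0$ and
$E|Y_n^*|^{1/4}\to0$.

Split each increment \eqref{eq:Y} into two martingale increments by revealing
$\epsilon$ last. The second has length $r|w+\Delta w-\hat w|$, which is at least
$r(\delta-Cr)$. So $A_n$ is at most twice the sum of the squared increments,
plus $CK^{-1/2}$. The first inequality in \eqref{eq:burk} gives
\begin{equation}\label{eq:Asmall}
EA_n^{1/4}\to0 .
\end{equation}

\emph{Step 2: $Q_n\to0$ in probability.} By \eqref{eq:L}, both the drift and the
predictable quadratic variation of $L$ are at most $CA_n$. So \eqref{eq:Asmall}
and the second inequality in \eqref{eq:burk} give $E|L_n|^{1/4}\to0$. Since
$N=Y^*-L$, we get $E|N_n|^{1/4}\to0$.

For a matrix $B$ of type~II we have
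$\tr BB^T\ge\frac95>\frac74\|BB^T\|_{\mathrm{op}}$. Computing the Laplacian
shows that $t\mapsto(|a+\lambda Bt|^2+\varepsilon)^{1/8}$ is subharmonic on
$\R^2$, for all $a\in\R^2$, $\lambda\in\R$ and $\varepsilon>0$. Since $\eta$ is
uniform on a circle, $|N|^{1/4}$ is a submartingale. By Doob's inequality,
$\max_k|N_k|\to0$ in probability.

Note that $\Delta Q\le|\Delta N|^2\le2\Delta Q$. Given $\lambda>0$, let $\tau_1$
be the first $k$ with $|N_k|>\lambda$, or $\Delta Q_{k+1}>4\lambda^2$, or $k=n$.
Then $EQ_{\tau_1}\le E|N_{\tau_1}|^2\le16\lambda^2$. If $\tau_1<n$, then
$\max_k|N_k|>\lambda$. As $\lambda$ is arbitrary, $Q_n\to0$ in probability.

\emph{Step 3: $Q$ controls $I$.} Fix a smooth $1$-periodic function $W\le-1$
with $W''\ge2$ where $\dz x\ge\frac1{20}$. We claim that, for large $K$, every
step with $|e|\le1$ satisfies
\begin{equation}\label{eq:lyap}
E_*\Delta\bigl(W(x)e^2\bigr)\ge\tfrac12\Delta I-C(\Delta A+\Delta Q).
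\end{equation}
Only the case $\sigma=1$ needs proof. By \eqref{eq:e}, the left side is then at
least
\[
r^2e^2\bigl(\tfrac12W''(x)-Cr\bigr)-Cr^2|e|(\delta+\vartheta)-C\Delta A .
\]
This proves the claim when $\dz x\ge\frac1{20}$. When $\dz x<\frac1{20}$, we
have $e=v$. Either the step is of type~II, and $r^2e^2=\Delta Q$. Or it is of
type~I, so that $\delta\ge\frac1{20}$ and $r^2e^2\le400\Delta A$. In both cases
\eqref{eq:lyap} follows.

\emph{Step 4: conclusion.} Choose $\varepsilon_K\to0$ with
$P(A_n+Q_n>\varepsilon_K)\to0$. Let $\tau$ be the first $k$ with $|e_k|>1$, or
$A_{k+1}+Q_{k+1}>\varepsilon_K$, or $k=n$. Summing \eqref{eq:lyap} up to $\tau$
and using $W\le-1$ gives
\[
Ee_\tau^2+\tfrac12EI_\tau\le C\varepsilon_K .
\]
In particular $P(\tau<n)\to0$. Since $E_*\xi^3=0$, \eqref{eq:Gamma} gives
$E|\Gamma_\tau|\to0$. Hence $\Gamma_n\to0$ in probability.

On the other hand, comparison with a nearest point of $\cT$ shows that
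$\Gamma_n\ge\gamma-C(\Phi+\Phi^2)$ or $|Z_n|\ge R\sqrt K-\Phi$. So
$P(|Z_n|\ge\frac12R\sqrt K)\to1$. But $E|Z_n|^2\le4C_UK$, and by the choice of
$R$ this probability is at most $\frac12$. This is a contradiction.
\end{proof}

\begin{theorem}[Sharpness of the cube-root rate]\label{thm:lower}
For all $n\ge1$ and $d\ge13$ there exist two sequences in the unit ball of
$\R^d$ with matching moments, each independent and identically distributed under
a regular sublinear expectation, and a $1$-Lipschitz function $\varphi$, such
that
\[
\Ehat[\varphi(T_n)]-\Ehat'[\varphi(T_n')]\ge c\min\bigl\{1,(d/n)^{1/3}\bigr\}.
\]
Together with Theorem~\ref{thm:upper}, this proves~\eqref{eq:main}.
\end{theorem}

\begin{proof}
Let $n_0$ be a large constant. For the finitely many $n<n_0$, use classical
i.i.d.\ copies of $\zeta/2$ and of a symmetric $\pm\frac12$. Their sums have
different third moments, and hence different laws. For $n\ge n_0$, put
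\[
b=\min\{\lfloor d/13\rfloor,\lfloor n/n_0\rfloor\},\qquad
K=\lfloor(n/(2b))^{1/3}\rfloor,\qquad m=K^3 .
\]
If $n_0$ is large, then so is $K$, and $2m\le n/b\le3m$.

Identify the state space isometrically with $\R^{13}$, and dilate it by
$\sqrt K/C_0$. The steps then lie in the unit ball. The distance to the target
becomes a $1$-Lipschitz function $\Psi=\sqrt K\,\Phi/C_0$, with
$\Psi(0)\le C\sqrt K$.

Take $b$ copies of this space inside $\R^d$. A control now specifies one control
for each copy. An independent uniform index $J\in\{1,\dots,b\}$ is drawn, and
only copy $J$ takes its step. The skewed and symmetric models give two families
of laws on the unit ball. As in Section~\ref{sec:prelim}, they define sequences
with matching moments under $\Ehat$ and $\Ehat'$, respectively. Let
\[
\varphi(x)=-\frac1{\sqrt{nb}}\sum_{j=1}^b\Psi\bigl(\sqrt n\,x^{(j)}\bigr),
\]
where $x^{(j)}$ is the component of $x$ in copy $j$. This function is
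$1$-Lipschitz.

The number $n_j$ of visits to copy $j$ is binomial with mean $n/b$. So it lies
in $[m,4m]$ except with probability at most $2e^{-cm}$. In the skewed model,
follow Lemma~\ref{lem:skew} in each copy for its first $m$ visits, and then take
zero steps. Each copy ends with $E\Psi\le o(\sqrt K)+Cme^{-cm}$.

In the symmetric model, take any strategy and condition on all the indices. Each
copy then follows a strategy with $n_j$ steps. By Lemma~\ref{lem:sym}, it ends
with $E\Psi\ge c\sqrt K$. For large $n_0$ we conclude that
\[
\Ehat[\varphi(T_n)]-\Ehat'[\varphi(T_n')]
\ge c\sqrt{bK/n}\ge c\,(b/n)^{1/3}.
\]
Since $b\ge c\min\{d,n\}$, the theorem follows.
\end{proof}

\begin{remark}[Other approximations]\label{rem:other}
An approximation to $\Ehat[\varphi(T_n)]$ that depends on the summands only
through their first two moments takes the same value on our two sequences.
Whether it is Gaussian or not, its worst-case error is therefore at least
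$c(d/n)^{1/3}$ for $13\le d\le n$. Little mean uncertainty is needed for this.
When $d=13$, \eqref{eq:step} shows that the sets $\Theta_i$ have diameter
$O(n^{-1/3})$.
\end{remark}

\section{Discussion and open problems}\label{sec:discussion}

The drift of the coordinate $p$ is essential in Section~\ref{sec:lower}. Our
construction therefore does not decide whether the exponent $1/3$ is optimal for
centred vectors, as in Corollary~\ref{cor:peng}. We have not tried to minimise
the number of coordinates, and the order of $\mathfrak D(n,d)$ for $d\le12$ is
not determined here. For convex test functions, the factor $\ell^{5/4}$
separates Theorem~\ref{thm:upper}(b) from Remark~\ref{rem:convex}. Finally,
Lemma~\ref{lem:matrix} uses boundedness of the summands, and it would be
interesting to find the joint dependence on $n$ and $d$ under moment assumptions
alone.

\end{document}
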